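\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cf}{\mathsf{C}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Each $k$-Letter Rini--Tuninetti--Devroye Region Falls Short of Capacity on Some Scalar Gaussian Cognitive Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard achievable region for the cognitive interference channel, due to Rini, Tuninetti and Devroye, combines superposition coding with binning.
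We show that it is not always the capacity region of the scalar Gaussian channel, even when it is optimized over all input distributions and applied to blocks of $k$ channel uses.
For every $k$ and every positive cognitive power we give strong-interference channels, depending on $k$, on which the $k$-letter region is strictly suboptimal, with or without a common cognitive message.
These channels have a large cross gain toward the primary receiver and little interference at the cognitive receiver, and dirty paper coding almost erases the primary signal at its own receiver.
The gain that we prove is small but explicit.
It comes from a new inner bound for strong interference, in which part of the primary message selects a rotation of both transmitted codewords.
\end{abstract}

\begin{IEEEkeywords}
cognitive interference channel, common cognitive message, superposition coding, binning, dirty paper coding, multi-letter regions.
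\end{IEEEkeywords}

\section{Introduction}

In the cognitive interference channel \cite{DMT}, a primary pair and a cognitive pair share a medium, and the cognitive transmitter knows both messages.
The Gaussian capacity region has been determined in weak interference \cite{WVA,JV}, in very strong interference \cite{MYK} and in the ``primary decodes cognitive'' regime \cite{RTD2}, among other cases.
The achievability part of each of these results follows from the superposition and binning region of Rini, Tuninetti and Devroye (RTD) \cite{RTD1}.
That region is also within a constant gap of capacity for all Gaussian channels \cite{RTD2}.

The remaining cases lie in strong interference, where the primary receiver can decode the cognitive message at no cost.
Rini and Huppert \cite{RH,RH2} made this decoding a requirement of the model.
They proved that superposition and binning are then optimal when the cognitive output is deterministic, and also in two Gaussian regimes.
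They pointed to the obstacle to going further: the pre-coding that protects the cognitive receiver can also remove the primary signal from the primary receiver.
It is natural to ask whether a better converse, or a better choice of distribution in the RTD region, would settle the Gaussian channel.

We prove that neither can.
Near the parameters at which this removal is complete, capacity exceeds the RTD region evaluated over all distributions.
For each fixed $k$, there are such channels on which capacity also exceeds the RTD region of $k$ channel uses.

The closest results concern other channels.
For finite alphabets, two-letter codes beat the Han--Kobayashi region \cite{NXY} and Marton's region \cite{HLL}.
For Gaussian interference channels, \cite{AZ,GHK} address the optimality of Gaussian inputs inside a single-letter expression.
Here the expression itself fails.
Gaussian networks with many users can have uncomputable capacity \cite{Wyd}, but that construction does not reach two users.
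On the other side, if both transmitters know both messages, the model becomes a Gaussian broadcast channel, for which a single-letter region is optimal even with a common message \cite{GN}.

The difficulty is that the best distribution in the RTD region is unknown.
We do not identify it.
Instead we show that any distribution with a non-Gaussian cognitive output can be improved, and that any distribution with a nearly Gaussian cognitive output is beaten by one explicit scheme.

\smallskip
\emph{Paper organization and contributions}
\smallskip

{\bf $\bullet$ Sec.~\ref{sec:model}: the Gaussian model}, with and without a common cognitive message.

{\bf $\bullet$ Sec.~\ref{sec:inner}: a new inner bound for strong interference.}
We reduce the RTD region to four inequalities and show that the unconditional output entropies in them can be replaced by their Gaussian upper bounds.

{\bf $\bullet$ Sec.~\ref{sec:burst}: a bursty scheme for the ``cancellation regime''}, in which the primary transmitter is rarely active.

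{\bf $\bullet$ Sec.~\ref{sec:upper}: upper bounds for $k$-letter distributions.}
In the cancellation regime and near the largest cognitive rate, a nearly Gaussian cognitive output rules out the gain of the bursty scheme.

{\bf $\bullet$ Sec.~\ref{sec:main}: the $k$-letter RTD region is strictly suboptimal} in the cancellation regime, once the cross gain exceeds a threshold that depends on $k$ and on the cognitive power (Th.~\ref{th:main}).

{\bf $\bullet$ Sec.~\ref{sec:conclusion}: conclusion and open questions.}

\section{Channel Model}
\label{sec:model}

We consider the real memoryless channel
\begin{align}
Y_1&=\bar Y_1+Z_1, & \bar Y_1&=X_1+aX_2, \nonumber\\
Y_2&=\bar Y_2+Z_2, & \bar Y_2&=bX_1+X_2, \label{eq:channel}
\end{align}
with $b\ge 1$, independent noises $Z_i\sim\Ncal(0,1)$ and average power constraints $P_1,P_2$.
The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$.
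The cognitive input $X_1^n$ is a function of $(W_1,W_2)$, and the primary input $X_2^n$ is a function of $W_2$.
Receiver $i$ must recover $W_i$ with vanishing average error probability.
The closure of the set of achievable pairs is the capacity region $\Ccal$.

With a common cognitive message \cite{RH}, receiver 2 must also recover $W_1$.
Since $b\ge1$, this does not change $\Ccal$.
Indeed, after decoding $W_2$, receiver 2 can form $(Y_2-X_2)/b+aX_2$ and add noise to obtain a statistical copy of $Y_1$.

Logarithms are natural and $\Cf(x)=\frac12\log(1+x)$.
We write $X=(X_1,X_2)$.
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

A \emph{$k$-letter law} is a distribution of $(U,V,X_1,X_2)$ in which $U,V$ take values in standard Borel spaces, $X_i\in\mathbb{R}^k$ and $\E\|X_i\|^2\le kP_i$.
Its outputs $Y_1,Y_2\in\mathbb{R}^k$ are produced by $k$ uses of \eqref{eq:channel}.
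For such a law, and for any $L$ with $(L,X)$ independent of the noises, put
\begin{align*}
M&=(U,V), & \Gamma&=I(U;Y_1|V)-I(U;X_2|V), & \Phi(L)&=I(X;Y_2|L)-I(X;Y_1|L).
\end{align*}
Given $X_2$, the output $Y_1$ is stochastically degraded with respect to $Y_2$. Therefore
\begin{equation}
\Gamma\le I(U;Y_1|X_2,V)\le I(X_1;Y_1|X_2,V)\le I(X_1;Y_2|X_2,V).
\label{eq:gamma}
\end{equation}

\section{Inner Bounds for the Gaussian Cognitive Interference Channel in Strong Interference}
\label{sec:inner}

Let $\Rcal_k$ be the closed convex hull of the nonnegative pairs that satisfy
\begin{subequations}\label{eq:region}
\begin{align}
kR_1&\le \Gamma, \label{eq:ra}\\
k(R_1+R_2)&\le I(X;Y_2), \label{eq:rb}\\
k(R_1+R_2)&\le I(X;Y_1)+\Phi(M), \label{eq:rc}\\
k(2R_1+R_2)&\le \Gamma+I(X;Y_1)+\Phi(V) \label{eq:rd}
\end{align}
\end{subequations}
for some $k$-letter law.
Note that $I(X;Y_1)+\Phi(L)=I(L;Y_1)+I(X;Y_2|L)$.
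Thus $\Rcal_1$ contains the inner bound of \cite{RH}, with $U=U_{1c}$ and $V=U_{2c}$.
Time sharing with power control is already included, because moving a time-sharing variable into $V$ decreases none of the bounds.

\begin{thm}{\bf The RTD Region in Strong Interference}
\label{th:rtd}

For $b\ge1$, the region $\Rcal_k$ is the RTD region of $k$ channel uses, normalized by $k$. In particular, $\Rcal_k\subseteq\Ccal$.
\end{thm}

\begin{IEEEproof}
In this proof rates are measured per block.
We recall the achievable region of \cite[Th.~7]{RTD1}, writing $V,U_c,U_p,U_b$ for its auxiliaries $U_{2c},U_{1c},U_{1pb},U_{2pb}$.
Put $U=(U_c,U_p)$ and $\iota=I(U_c;X_2|V)$.
The rates split into nonnegative parts as $R_1=R_{1c}+R_{1p}$ and $R_2=R_{2c}+R_{2a}+R_{2b}$.
With binning rates $r_c,r_p,r_b\ge0$, put $K_c=R_{1c}+r_c$, $K_p=R_{1p}+r_p$ and $K_b=R_{2b}+r_b$.
The constraints are
\begin{subequations}
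\begin{align}
r_c&=\iota, \label{eq:ta}\\
r_c+r_p&\ge I(U;X_2|V), \label{eq:tb}\\
r_c+r_p+r_b&\ge \iota+I(U_p;X_2,U_b|U_c,V), \label{eq:tc}\\
R_{2c}+R_{2a}+K_c+K_b&\le I(Y_2;U_b,U_c,X_2,V)+\iota, \label{eq:td}\\
R_{2a}+K_c+K_b&\le I(Y_2;U_b,U_c,X_2|V)+\iota, \label{eq:te}\\
R_{2a}+K_b&\le I(Y_2;U_b,X_2|U_c,V)+\iota, \label{eq:tf}\\
K_c+K_b&\le I(Y_2;U_b,U_c|X_2,V)+\iota, \label{eq:tg}\\
K_b&\le I(Y_2;U_b|U_c,X_2,V), \label{eq:th}\\
R_{2c}+K_c+K_p&\le I(Y_1;U,V), \label{eq:ti}\\
K_c+K_p&\le I(Y_1;U|V), \label{eq:tj}\\
K_p&\le I(Y_1;U_p|U_c,V). \label{eq:tk}
\end{align}
\end{subequations}

We first derive \eqref{eq:region} from these constraints.
Subtracting \eqref{eq:tb} from \eqref{eq:tj} gives \eqref{eq:ra}.
Subtracting it from \eqref{eq:ti} gives
\begin{equation}
R_1+R_{2c}\le\Gamma+I(V;Y_1). \label{eq:common}
\end{equation}
With $\Omega=(U_b,U_c,X_2,V)$, degradedness given $X_2$ yields
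\[
I(Y_1;U_p|U_c,V)-I(U_p;X_2,U_b|U_c,V)\le I(Y_1;U_p|\Omega)\le I(Y_2;U_p|\Omega).
\]
Hence $\eqref{eq:td}+\eqref{eq:tk}-\eqref{eq:tc}$ gives \eqref{eq:rb}.
Likewise $\eqref{eq:te}+\eqref{eq:tk}-\eqref{eq:tc}$ gives $R_1+R_{2a}+R_{2b}\le I(X;Y_2|V)$, and adding \eqref{eq:common} gives \eqref{eq:rd}.
Finally $\eqref{eq:tf}+\eqref{eq:ti}-\eqref{eq:tc}$ gives \eqref{eq:rc}, because
\[
I(Y_2;U_b,X_2|U_c,V)-I(U_p;U_b,X_2|U_c,V)\le I(Y_2;U_b,X_2|M)\le I(X;Y_2|M).
\]

In \cite{RTD1}, each of \eqref{eq:td}, \eqref{eq:te}, \eqref{eq:tg} and \eqref{eq:ti} may be dropped when all its rates that belong to the decoding user vanish.
This adds no points.
Achievable pairs with $R_1R_2=0$ obey the single-user bounds and lie in $\Rcal_k$.
Constraint \eqref{eq:tg} was not used.
If $R_{2a}=R_{2b}=0$, our use of \eqref{eq:te} is replaced by \eqref{eq:ra} and \eqref{eq:gamma}.

Conversely, suppose that \eqref{eq:region} holds.
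Take $U_c=U$, $U_b=X_1$, $U_p$ constant and $R_{1p}=R_{2b}=r_p=r_b=0$.
By \eqref{eq:ra}, \eqref{eq:rb} and \eqref{eq:gamma}, the only constraints left are
\[
R_{2c}\le \Gamma-R_1+I(V;Y_1),\qquad R_{2a}\le\min\{I(X;Y_2|V)-R_1,\ I(X;Y_2|M)+\iota\}.
\]
Both right-hand sides are nonnegative, and their sum is at least $R_2$ by \eqref{eq:rc} and \eqref{eq:rd}.

Achievability for general alphabets follows by the usual discretization \cite[Sec.~3.4]{EK}.
One quantizes the inputs toward zero, then $U$, and then $V$.
The first two steps do not increase $I(U;X_2|V)$, and the remaining quantities converge.
\end{IEEEproof}

Let $\Rcal_k^{\circ}$ be defined like $\Rcal_k$, except that the unconditional terms $I(X;Y_i)$ displayed in \eqref{eq:rb}--\eqref{eq:rd} are replaced by their upper bounds
\[
k\,\Cf\big(\E\|\bar Y_i\|^2/k\big).
\]
The terms $\Gamma$, $\Phi(M)$ and $\Phi(V)$ are unchanged.
Thus \eqref{eq:rc} and \eqref{eq:rd} are both relaxed by $k\Delta$, where
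\begin{equation}
\Delta=\Cf\big(\E\|\bar Y_1\|^2/k\big)-\tfrac1k I(X;Y_1)=\tfrac1k D\big(P_{Y_1}\,\big\|\,\Ncal(0,vI)\big),\qquad v=\E\|Y_1\|^2/k.
\label{eq:delta}
\end{equation}

\begin{thm}{\bf The Rotated Inner Bound}
\label{th:rot}

For $b\ge1$ and every $k$, we have $\Rcal_k\subseteq\Rcal_k^{\circ}\subseteq\Ccal$.
\end{thm}

\begin{IEEEproof}
Only the second inclusion needs proof.
Take $n$ independent copies of a $k$-letter law and put $d=nk$.
Let $\Theta$ be an independent, Haar-distributed orthogonal $d\times d$ matrix.
Consider the $d$-letter law
\[
U^*=U^n,\qquad V^*=(V^n,\Theta),\qquad X_i^*=\Theta X_i^n .
\]
Given $\Theta$, the rotation can be undone without changing the law of the noise.
So the quantities $\Gamma$, $\Phi(M)$ and $\Phi(V)$ of the new law are $n$ times those of the original one.

Fix $i\in\{1,2\}$.
The output $Y_i^*$ is spherically symmetric.
Its squared norm is distributed as $\xi=\xi_1+\dots+\xi_n$, where the $\xi_j$ are independent copies of $\|Y_i\|^2$.
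In polar coordinates,
\[
h(Y_i^*)=h(\xi)+\big(\tfrac d2-1\big)\E\log\xi+\log\omega_d ,
\]
where $\omega_d$ is half the area of the unit sphere in $\mathbb{R}^d$, and $\log\omega_d=\frac d2\log\frac{2\pi e}{d}+O(\log d)$.

Since $Y_i$ has a bounded density and a finite second moment, $h(Y_i)$ and $\E|\log\xi_1|$ are finite.
The same polar formula in dimension $k$ is an upper bound on $h(Y_i)$.
Hence $h(\xi)\ge h(\xi_1)>-\infty$.
Apply the strong law of large numbers and Fatou's lemma to the nonnegative variable $\log(\xi/n)-\frac1n\sum_j\log\xi_j$.
This gives $\liminf_n\E\log(\xi/d)\ge\log(\E\|Y_i\|^2/k)$.
Together with the Gaussian upper bound on entropy, we obtain
\[
\tfrac1d I(X^*;Y_i^*)\longrightarrow \Cf\big(\E\|\bar Y_i\|^2/k\big).
\]
Every pair that satisfies the relaxed inequalities is therefore a limit of pairs in $\Rcal_{nk}\subseteq\Ccal$.
The claim follows because $\Ccal$ is closed and convex.
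\end{IEEEproof}

\begin{rem}
The variable $V$ carries the part of $W_2$ that both receivers decode.
In Th.~\ref{th:rot}, this part also chooses the basis in which the rest of the code is sent.
Random rotations are a classical device for Gaussian channels \cite{Lap}.
Conveying data by the choice of a subspace is familiar from sparse superposition codes \cite{JB}.
\end{rem}

\section{A Bursty Scheme for the ``Cancellation Regime''}
\label{sec:burst}

From now on $P=P_1>0$ is fixed, $a>0$, and
\[
\lambda=\frac{P}{1+P},\qquad \ep=a^2P_2,\qquad \delta=\frac1a-\lambda b .
\]
Define
\[
S=aX_2,\qquad S_0=(1-\lambda)S,\qquad T=X_1+\lambda S .
\]
The channel then reads
\begin{equation}
Y_1=T+S_0+Z_1,\qquad Y_2=bT+\delta S+Z_2 . \label{eq:costa}
\end{equation}
The variable $T$ is the auxiliary of dirty paper coding \cite{Costa}.
If $\delta=0$, then $Y_2$ says nothing more about $X_2$ once $T$ is known.
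We say that the channel is in the \emph{cancellation regime} if
\begin{equation}
b^{-1/6}\le\ep\le b^{-1/7}\qquad\text{and}\qquad|\delta|\le\ep . \label{eq:regime}
\end{equation}

All asymptotic statements below refer to $b\to\infty$, equivalently $\ep\to0$, under \eqref{eq:regime}.
Implied constants may depend on $k$, on $P$ and on parameters declared fixed, but never on the $k$-letter law.
We will use
\[
\log b=O(\log(1/\ep)),\qquad P_2=\ep(\lambda b+\delta)^2=O(\ep b^2).
\]

For $0<\mu<1$ define
\begin{align*}
J(R_1,R_2)&=R_1+R_2-\mu b^2\big(\Cf(P)-R_1\big),\\
\psi(\mu)&=\max_{t\ge0}\big[\Cf(t)-\tfrac\mu2 t\big]=\tfrac12(\mu-1-\log\mu).
\end{align*}
Up to a constant, $J$ is a weighted sum rate.
Ordinary Gaussian superposition, with $X_2$ decoded at both receivers, attains $J=\Cf(P+\ep)+\psi(\mu)+O(b^{-2})$.
Concentrating the primary power in rare bursts does better.

\begin{thm}{\bf The Gain from Bursts}
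\label{th:burst}

For every $P>0$ there are $\mu\in(\frac12,1)$ and $\gamma>0$ with the following property.
Under \eqref{eq:regime} and for all large $b$, the region $\Rcal_1^{\circ}$ contains a pair with
\[
J\ge \Cf(P+\ep)+\psi(\mu)+\gamma\ep .
\]
\end{thm}

\begin{IEEEproof}
Put $x=\sqrt{P+4}$ and $y=2x/(P+2)$. For $Q>0$ let
\[
u=\frac{(1-\lambda)^2}{1/Q+\lambda^2/P},\qquad
g=\Cf(x^2u)-\Cf(u)-\frac{\mu x^2}{2(P+2)}-\psi(\mu).
\]
As $Q\to\infty$ and $\mu\to\frac12$, we have $u\to1/P$ and
\[
g\to\frac12\Big[\log\frac{P+2}{P+1}-\frac1{P+2}\Big]>0 .
\]
Fix $Q<\infty$ and $\mu\in(\frac12,1)$ for which $g>0$.
Let $t_0=1/\mu-1$, which attains the maximum defining $\psi(\mu)$.

Let $V$ be binary with $\Prob(V=1)=\tau=\ep/Q$.
Define $P_{\rm on}=P+(1+P)y/b$, and define $P_{\rm off}$ by $\tau P_{\rm on}+(1-\tau)P_{\rm off}=P$.
\begin{itemize}
\item If $V=1$, let $S\sim\Ncal(0,Q)$ and $X_1\sim\Ncal(0,P_{\rm on})$ be independent. Put $U=X_1+\theta S$, where $\theta=\lambda+(1-\lambda)x/b$.
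\item If $V=0$, let $S=0$ and $X_1=U+U'$. Here $U'\sim\Ncal(0,t_0/b^2)$ and $U\sim\Ncal(0,P_{\rm off}-t_0/b^2)$ are independent.
\end{itemize}
Both power constraints hold with equality, and $\E\bar Y_1^2=P+\ep$.

We first bound $\Gamma$. Condition on $V=1$ and put
\[
\lambda'=\frac{P_{\rm on}}{1+P_{\rm on}}=\lambda+\frac{(1-\lambda)y}{b}+O(b^{-2}).
\]
Then
\[
U=\lambda'Y_1+(\theta-\lambda')S+\big[X_1-\lambda'(X_1+Z_1)\big].
\]
The bracket has variance $\lambda'$ and is independent of $(S,Y_1)$.
Since $\Var(S|Y_1)\le1+P_{\rm on}$,
\begin{align*}
I(U;Y_1)-I(U;S)&=\Cf(P_{\rm on})-I(U;S|Y_1)\\
&\ge\Cf(P_{\rm on})-\frac{(\theta-\lambda')^2(1+P_{\rm on})}{2\lambda'}
=\Cf(P_{\rm on})-\frac{(x-y)^2}{2Pb^2}+O(b^{-3}).
\end{align*}
Given $V=0$, the same difference equals $\Cf(P_{\rm off})-\Cf(t_0/b^2)$.
A Taylor expansion gives
\[
\tau\Cf(P_{\rm on})+(1-\tau)\Cf(P_{\rm off})=\Cf(P)-\frac{\tau y^2}{4b^2}+O(\ep^2b^{-2}).
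\]
Using $(x-y)^2/P+y^2/2=x^2/(P+2)$, we find
\begin{equation}
b^2\big(\Cf(P)-\Gamma\big)\le\frac{\tau x^2}{2(P+2)}+\frac{(1-\tau)t_0}{2}+O(\ep^2). \label{eq:burstloss}
\end{equation}

We next compute $\Phi(M)$. Given $V=1$,
\[
Y_1=U+(1-\theta)S+Z_1,\qquad Y_2=bU+\big(\delta-(1-\lambda)x\big)S+Z_2,
\]
and $(1-\lambda)^2\Var(S|U)=u+O(1/b)$. Hence
\begin{equation}
\Phi(M)=\tau\big[\Cf(x^2u)-\Cf(u)\big]+(1-\tau)\Cf(t_0)+O(\ep^2). \label{eq:burstphi}
\end{equation}

Choose $R_1=\Gamma$ and $R_1+R_2=\Cf(P+\ep)+\Phi(M)$.
For large $b$ both rates are positive and bounded.
The relaxed forms of \eqref{eq:rb} and \eqref{eq:rd} hold, because their right-hand sides are at least
\[
I(X;Y_2|V)\ge(1-\tau)\Cf(b^2P_{\rm off})\to\infty .
\]
So the pair belongs to $\Rcal_1^{\circ}$.
By \eqref{eq:burstloss} and \eqref{eq:burstphi}, it has $J\ge\Cf(P+\ep)+\psi(\mu)+\tau g-O(\ep^2)$.
Take $\gamma=g/(2Q)$.
\end{IEEEproof}

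\begin{rem}
During a burst, the cognitive transmitter raises its power slightly.
This moves the dirty paper coefficient away from the value that erases the primary signal.
The positions of the bursts carry data, as in on--off signaling \cite{Verdu}.
Uneven use of power in Gaussian interference channels appears in \cite{Noisebergs}.
\end{rem}

\section{Upper Bounds for $k$-Letter Laws}
\label{sec:upper}

For a $k$-letter law, let
\[
\ell=k\Cf(P)-\Gamma
\]
be its loss with respect to the interference-free cognitive rate. By \eqref{eq:gamma}, $\ell\ge0$.
We bound this loss by joining $S_0$ to $Y_1$ in small steps.
The proof combines the freedom to choose any coupling with given marginals \cite{Sato} with a discrete form of Markovian projection \cite{Gyongy}.
It is related to the dynamic formulation of the Schr\"odinger problem \cite{Leonard}.

\begin{thm}{\bf A Lower Bound on the Pre-Coding Loss}
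\label{th:path}

Consider a $k$-letter law and a variable $L$ that determines $M$.
Let $H_1,\dots,H_N$ be square-integrable functions of $(L,X)$ with $\frac1N\sum_jH_j=T$.
Let $\zeta_1,\dots,\zeta_N\sim\Ncal(0,I/N)$ be independent of each other and of $(L,X)$.
Put
\[
\Xi_0=S_0,\qquad \Xi_j=\Xi_{j-1}+H_j/N+\zeta_j .
\]
Then
\begin{equation}
\ell\ge\frac12\E\|T\|^2-\frac1{2N}\sum_{j=1}^N\E\big\|\E[H_j\,|\,\Xi_{j-1},\Xi_j,L]\big\|^2 . \label{eq:path}
\end{equation}
\end{thm}

\begin{IEEEproof}
By \eqref{eq:costa} we may identify $\Xi_N$ with $Y_1$.
Conditionally on $L$, run a Markov chain that starts at $\hat\Xi_0=S_0$ and has transition kernels $P_{\Xi_j|\Xi_{j-1},L}$.
By induction, $(L,\hat\Xi_{j-1},\hat\Xi_j)$ and $(L,\Xi_{j-1},\Xi_j)$ have the same law.
In particular, with $\hat Y=\hat\Xi_N$, so do $(L,\hat Y)$ and $(L,Y_1)$.

Let $q_s$ be the density of $\Ncal(s,(1+P)I)$, and let $p_s$ be the density of $\Ncal((1-\lambda)s,I)$. Then
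\begin{align*}
\Gamma=I(U;\hat Y|V)-I(U;S|V)\le I(L;\hat Y|S)&\le\E\, D(P_{\hat Y|S,L}\|q_S)\\
&=\E\, D(P_{\hat Y|S,L}\|p_S)+\E\log\frac{p_S(\hat Y)}{q_S(\hat Y)} .
\end{align*}
The logarithm has no cross term:
\[
\log\frac{p_s(z)}{q_s(z)}=k\Cf(P)+\frac{\|z-s\|^2}{2(1+P)}-\frac{\|z-(1-\lambda)s\|^2}{2}
=k\Cf(P)-\frac\lambda2\|z\|^2+\frac{\lambda(1-\lambda)}2\|s\|^2 .
\]
Its mean is therefore unchanged when $\hat Y$ is replaced by $Y_1$. That mean is
\[
k\Cf(P)+\frac{\E\|X_1\|^2+k}{2(1+P)}-\frac{\E\|T\|^2+k}{2}\le k\Cf(P)-\frac12\E\|T\|^2 .
\]

Now compare the chain with a Gaussian random walk started at $S_0$.
Data processing and the chain rule give
\[
\E\, D(P_{\hat Y|S,L}\|p_S)\le\sum_j\E\, D\big(P_{\Xi_j|\Xi_{j-1},L}\,\big\|\,\Ncal(\Xi_{j-1},I/N)\big)
=\sum_j\Big[\frac{\E\|H_j\|^2}{2N}-I(H_j;\Xi_j|\Xi_{j-1},L)\Big].
\]
Step $j$ is a Gaussian channel with input $H_j$ and signal-to-noise ratio $1/N$.
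The derivative of mutual information in this ratio is half the minimum mean square error \cite{GSV}, and that error is nonincreasing.
Hence
\[
I(H_j;\Xi_j|\Xi_{j-1},L)\ge\frac1{2N}\E\big\|H_j-\E[H_j|\Xi_{j-1},\Xi_j,L]\big\|^2 .
\]
Combining these bounds proves \eqref{eq:path}.
\end{IEEEproof}

Take $N=2$, $H_1=H_2=T$ and $L=M$.
Then $\Xi_2=Y_1$ and $2\Xi_1-\Xi_2=S_0+Z'$.
Here $Z'=\zeta_1-\zeta_2$ is standard Gaussian and independent of $(M,X,Z_1,Z_2)$.
The right-hand side of \eqref{eq:path} is one quarter of a sum of two mean square errors.
Keeping only the second, we obtain a function $f$ such that
\begin{equation}
\E\big\|T-f(Y_1,S_0+Z',M)\big\|^2\le4\ell . \label{eq:predict}
\end{equation}

We need two more lemmas. The first says that a small loss and a nearly Gaussian output exclude bursts.

\begin{lem}{\bf Laws with Small Loss}
\label{lem:small}

If $\ell\le\ep^{10}$, then
\[
\E\|X_1\|^2=kP+O(\ep^{10}),\qquad \E\|\bar Y_1\|^2=kP+\E\|S\|^2+O(\ep^5).
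\]
If also $\Delta\le\ep^4$, then $\Prob(\|S\|>\eta)=O(\ep^2)$ for each fixed $\eta>0$.
\end{lem}

\begin{IEEEproof}
By \eqref{eq:gamma},
\[
\Gamma\le I(X_1;Y_1|S)=k\Cf(P)-\frac{kP-\E\|X_1\|^2}{2(1+P)}-\E\, D(P_{Y_1|S}\|q_S).
\]
Both subtracted terms are nonnegative, so each is at most $\ell$.
The divergence term is at least $\E\|\E[X_1|S]\|^2/(2+2P)$.
Thus $\E\langle X_1,S\rangle=O(\ep^5)$, and the two moment estimates follow.

Put $\sigma=\E\|S\|^2/k\le\ep$, so that $v=1+P+\sigma+O(\ep^5)$ in \eqref{eq:delta}.
Apply Pinsker's inequality to the divergence above and to \eqref{eq:delta}.
For each coordinate $i$,
\[
\E\cos Y_{1,i}=e^{-(1+P)/2}\,\E\cos S_i+O(\ep^5),\qquad \E\cos Y_{1,i}=e^{-v/2}+O(\ep^2).
\]
Hence $\E\cos S_i=1-\sigma/2+O(\ep^2)$.
With $\chi(t)=\cos t-1+t^2/2$, this gives $\sum_i\E\chi(S_i)=O(\ep^2)$.
The function $\chi$ is even, vanishes at zero and is strictly increasing on $[0,\infty)$.
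Therefore
\[
\Prob(\|S\|>\eta)\le\frac{\sum_i\E\chi(S_i)}{\chi(\eta/\sqrt k)}=O(\ep^2).
\]
\end{IEEEproof}

\begin{lem}{\bf Weak Signals in Gaussian Noise}
\label{lem:weak}

Let $A,B$ be centered square-integrable vectors with $\|A\|\le\rho\le1$.
Let $Z$ be standard Gaussian and independent of $(A,B)$. Then
\[
I(A;A+Z)\ge\big(\tfrac12-\rho^2\big)\E\|A\|^2,\qquad
\E\big\|\E[B|A+Z]\big\|^2\le e^{2\rho^2}\,\|\Cov B\|\;\E\|A\|^2 .
\]
\end{lem}

\begin{IEEEproof}
We have $I(A;A+Z)=\frac12\E\|A\|^2-D(P_{A+Z}\|P_Z)$.
Let $A'$ be an independent copy of $A$.
The divergence is at most the chi-square divergence, which equals
\[
\E e^{\langle A,A'\rangle}-1\le\E\langle A,A'\rangle^2\le\rho^2\E\|A\|^2 .
\]

For the second bound put $\Lambda_z=\exp(\langle z,A\rangle-\|A\|^2/2)$.
The density of $A+Z$ with respect to $P_Z$ is $\E\Lambda_z$, which is at least $e^{-\rho^2/2}$ by Jensen's inequality.
Moreover,
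\[
\E[B|A+Z=z]=\frac{\E[B(\Lambda_z-1)]}{\E\Lambda_z},\qquad \big\|\E[B(\Lambda_z-1)]\big\|^2\le\|\Cov B\|\,\E(\Lambda_z-1)^2 .
\]
It remains to note that $\int\E(\Lambda_z-1)^2\,P_Z(dz)=\E e^{\|A\|^2}-1\le e^{\rho^2}\E\|A\|^2$.
\end{IEEEproof}

\begin{thm}{\bf Laws with a Nearly Gaussian Cognitive Output}
\label{th:gauss}

Fix $k$, $P>0$ and $\mu\in(\frac12,1)$.
Under \eqref{eq:regime}, every $k$-letter law with $\ell\le\ep^{10}$ and $\Delta\le\ep^4$ satisfies
\[
I(X;Y_1)+\Phi(M)-\mu b^2\ell\le k\big[\Cf(P+\ep)+\psi(\mu)\big]+O(\ep^{3/2}).
\]
\end{thm}

\begin{IEEEproof}
Lemma~\ref{lem:small} gives $I(X;Y_1)\le k\Cf(P+\ep)+O(\ep^5)$.
It remains to prove
\begin{equation}
\Phi(M)-\mu b^2\ell\le k\psi(\mu)+O(\ep^{3/2}). \label{eq:goal}
\end{equation}
Since $\mu>\frac12$, we can fix an integer $N\ge2$ with $(1-\mu)N/(N-1)<\frac12$.
We then fix $\eta>0$ so small that, with $c=e^{18N\eta^2}\cdot 2N/(N-1)$,
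\begin{equation}
3\sqrt N\eta\le1,\qquad 2c\eta^2\le\tfrac12,\qquad \tfrac c2\big(1-\mu+2c\eta^2\big)\le\tfrac12-9\eta^2 . \label{eq:eta}
\end{equation}

\emph{Step 1: refining the auxiliary.}
Let $Z_3$ be a fresh standard Gaussian vector, and define
\[
G=T+\ep^2Z_3,\qquad \Ecal=\{\|S\|\le\eta,\ \|G-T\|\le\ep\},\qquad L=(M,G,1_{\Ecal}).
\]
By Lemma~\ref{lem:small} and Markov's inequality, $\Prob(\Ecal^c)=O(\ep^2)$.
Since $G$ depends on $(M,Y_1,Y_2)$ only through $T$,
\begin{align}
\Phi(M)-\Phi(L)&=I(L;Y_2|M)-I(L;Y_1|M) \nonumber\\
&\le H(1_\Ecal)+I(G;T|M)-I(G;Y_1|M)=H(1_\Ecal)+I(G;T|Y_1,M). \label{eq:refine}
\end{align}

To bound the last term, we remove $S_0$ from the estimator in \eqref{eq:predict}.
That estimator has an error larger than $\ep^3$ with probability at most $4\ep^4$.
For any Borel set $\mathcal A$ and any $\|w\|\le\eta$, the Cauchy--Schwarz inequality gives
\[
\Prob(Z'\in\mathcal A)\le e^{\eta^2/2}\,\Prob(w+Z'\in\mathcal A)^{1/2}.
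\]
Let $F$ be the indicator of $\|T-f(Y_1,Z',M)\|>\ep^3$.
Apply the last inequality conditionally on $(M,X,Y_1)$ with $w=S_0$, and then use Jensen's inequality. This gives
\[
\pi:=\Prob(F=1)\le\Prob(\|S\|>\eta)+2e^{\eta^2/2}\ep^2=O(\ep^2).
\]
The vector $Z_3$ is independent of $(T,Y_1,M,Z',F)$.
We use the Gaussian capacity bound for the input $T-f(Y_1,Z',M)$ when $F=0$, and for the input $T$ when $F=1$:
\[
I(G;T|Y_1,M)=I(G;T|Y_1,M,Z')\le H(F)+k\Cf\Big(\frac{\ep^2}{k}\Big)+\pi k\,\Cf\Big(\frac{\E\|T\|^2}{k\ep^4\pi}\Big).
\]
The last term is increasing in $\pi$, and $\E\|T\|^2=O(1)$. Thus \eqref{eq:refine} yields
\begin{equation}
\Phi(M)\le\Phi(L)+O\big(\ep^2\log(1/\ep)\big). \label{eq:step1}
\end{equation}
In the same way, the contribution of $\Ecal^c$ to $\Phi(L)$ is at most
\begin{equation}
\Prob(\Ecal^c)\,k\,\Cf\Big(\frac{\E\|\bar Y_2\|^2}{k\,\Prob(\Ecal^c)}\Big)=O\big(\ep^2\log(1/\ep)\big), \label{eq:bad}
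\end{equation}
because $\E\|\bar Y_2\|^2=O(b^2)$ and $b\le\ep^{-7}$.

\emph{Step 2: the two mutual informations on $\Ecal$.}
Put
\[
\tilde T=(T-\E[T|L])1_\Ecal,\qquad \tilde S=(S_0-\E[S_0|L])1_\Ecal,\qquad K=b^2\Cov(\tilde T|L),\qquad s=\E\big[\|\tilde S\|^2\,\big|\,L\big].
\]
Then $\|\tilde T\|\le2\ep$, $\|\tilde S\|\le2\eta$, $s\le\eta^2$ and $\E s\le k\ep$.

Fix a value $l$ of $L$ on which $\Ecal$ holds. With $\alpha=\ep^{3/2}$,
\[
\Cov(bT+\delta S\,|\,L=l)\preceq(1+\alpha)K+(1+1/\alpha)\delta^2\Cov(S|L=l).
\]
For positive semidefinite $K'$ we have $\log\det(I+(1+\alpha)K+K')\le\log\det(I+K)+k\alpha+\tr K'$.
Since $|\delta|\le\ep$, it follows that
\begin{equation}
I(X;Y_2|L=l)\le\tfrac12\log\det(I+K)+O\big(\ep^{3/2}+\ep^{1/2}s\big). \label{eq:y2}
\end{equation}
For small $\ep$ we have $\|\tilde S+\tilde T\|\le3\eta$, and the conditional second moment of $\tilde S+\tilde T$ is at least $s-4\ep\sqrt s$.
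By \eqref{eq:costa} and Lemma~\ref{lem:weak},
\begin{equation}
I(X;Y_1|L=l)\ge\big(\tfrac12-9\eta^2\big)s-2\ep\sqrt s . \label{eq:y1}
\end{equation}

\emph{Step 3: the loss.}
Let $\beta_j=2(j-1)/(N-1)$ for $1\le j\le N$. These numbers average to one.
Apply Th.~\ref{th:path} with
\[
H_j=T+(\beta_j-1)\tilde T .
\]
On $\Ecal^c$ we have $H_j=T$, so this event contributes a nonnegative amount to \eqref{eq:path}.
On $\Ecal$ we have $H_j=\E[T|L]+\beta_j\tilde T$. Since $\beta_1=0$,
\begin{equation}
2\ell\ge\E\|\tilde T\|^2-\frac1N\sum_{j=2}^N\beta_j^2\,\E\big\|\E[\tilde T|\Xi_{j-1},\Xi_j,L]\big\|^2 . \label{eq:loss1}
\end{equation}

For $j\ge2$ put $t_j=(j-1)/N$ and $e_j=\frac1N\sum_{i<j}\beta_i\in[0,1]$.
Given $L=l$ on $\Ecal$, observing $(\Xi_{j-1},\Xi_j)$ is equivalent to observing
\[
A_j=\Big(\frac{\tilde S+e_j\tilde T}{\sqrt{t_j}},\ \frac{\beta_j\tilde T}{\sqrt N}\Big)\in\mathbb{R}^{2k}
\]
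in standard Gaussian noise.
For small $\ep$,
\[
\|A_j\|\le3\sqrt N\eta,\qquad \E\big[\|A_j\|^2\,\big|\,L=l\big]\le s/t_j+O(\ep\sqrt s+\ep^2).
\]
Also $\frac1N\sum_{j\ge2}\beta_j^2/t_j=2N/(N-1)$.
Applying Lemma~\ref{lem:weak} with $B=\tilde T$ to each term of \eqref{eq:loss1} gives
\begin{equation}
b^2\ell\ge\tfrac12\E\big[\tr K-\kappa\|K\|\big],\qquad \kappa=cs+c'(\ep\sqrt s+\ep^2), \label{eq:loss2}
\end{equation}
where $c'$ is a constant. For small $\ep$ we have $\kappa\le2c\eta^2\le\frac12$.

\emph{Step 4: optimizing over $K$.}
Treating the largest eigenvalue of $K$ separately,
\begin{align*}
\tfrac12\log\det(I+K)-\tfrac\mu2\big(\tr K-\kappa\|K\|\big)&\le(k-1)\psi(\mu)+\psi\big(\mu(1-\kappa)\big)\\
&\le k\psi(\mu)+\tfrac\kappa2(1-\mu+\kappa).
\end{align*}
The second line uses $-\log(1-\kappa)\le\kappa+\kappa^2$.
By \eqref{eq:eta},
\[
\tfrac\kappa2(1-\mu+\kappa)\le\big(\tfrac12-9\eta^2\big)s+O(\ep\sqrt s+\ep^2).
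\]
The leading term on the right is cancelled by \eqref{eq:y1}.
Combining \eqref{eq:step1}--\eqref{eq:y1} with \eqref{eq:loss2}, and using $\psi(\mu)\ge0$, we get
\[
\Phi(M)-\mu b^2\ell\le k\psi(\mu)+O\big(\ep^{3/2}+\ep^{1/2}\,\E s+\ep\,\E\sqrt s\big).
\]
Since $\E s\le k\ep$, this is \eqref{eq:goal}.
\end{IEEEproof}

\section{Suboptimality of the $k$-Letter Region}
\label{sec:main}

\begin{thm}{\bf The $k$-Letter RTD Region Is Not the Capacity Region}
\label{th:main}

For every $k\ge1$ and $P_1>0$ there is $b_0=b_0(k,P_1)$ with the following property.
Suppose that $b\ge b_0$, $a>0$, and that $\ep=a^2P_2$ satisfies
\[
b^{-1/6}\le\ep\le b^{-1/7},\qquad\Big|\frac1a-\frac{bP_1}{1+P_1}\Big|\le\ep .
\]
Then
\[
\Rcal_k\subsetneq\Rcal_k^{\circ}\subseteq\Ccal .
\]
More precisely, at some cognitive rate $R_1$, the largest primary rate in $\Rcal_k^\circ$ exceeds the largest primary rate in $\Rcal_k$ by at least $\ep^4$ nats per channel use.
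\end{thm}

\begin{IEEEproof}
Take $\mu$ and $\gamma$ from Th.~\ref{th:burst}.
Let $J^\circ$ be the maximum of $J$ on the compact set $\Rcal_k^\circ$.
Independent copies show that $\Rcal_1^\circ\subseteq\Rcal_k^\circ$. Hence
\begin{equation}
J^\circ\ge\Cf(P+\ep)+\psi(\mu)+\gamma\ep . \label{eq:jcirc}
\end{equation}
We claim that, for large $b$, every nonnegative pair that satisfies \eqref{eq:region} for some $k$-letter law has
\begin{equation}
J(R_1,R_2)\le J^\circ-\ep^4 . \label{eq:claim}
\end{equation}

By \eqref{eq:jcirc} we may assume $J(R_1,R_2)\ge0$.
Bound \eqref{eq:rb} gives $R_1+R_2=O(\log b)$. With \eqref{eq:ra},
\begin{equation}
\ell\le k\big(\Cf(P)-R_1\big)\le\frac{k(R_1+R_2)}{\mu b^2}=O\big(b^{-2}\log b\big). \label{eq:apriori}
\end{equation}
Since $b\ge\ep^{-6}$, we have $\ell\le\ep^{10}$ for large $b$.

\emph{Case 1: $\Delta\le\ep^4$.}
By \eqref{eq:ra}, \eqref{eq:rc} and Th.~\ref{th:gauss},
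\[
J(R_1,R_2)\le\Cf(P+\ep)+\psi(\mu)+O(\ep^{3/2}).
\]
Together with \eqref{eq:jcirc}, this gives \eqref{eq:claim}.

\emph{Case 2: $\Delta>\ep^4$.}
We show that the same law places $(R_1,R_2+\ep^4)$ in $\Rcal_k^\circ$, which gives \eqref{eq:claim}.
Bound \eqref{eq:ra} is unchanged, and \eqref{eq:rc} and \eqref{eq:rd} are relaxed by more than $k\ep^4$.
Only the relaxed form of \eqref{eq:rb} remains.

By \eqref{eq:costa}, \eqref{eq:predict} and \eqref{eq:apriori},
\begin{align*}
I(X;Y_2|M)&\le I(X;Y_1,S_0+Z')+I(X;Y_2|M,Y_1,S_0+Z')\\
&\le O(1)+k\,\Cf\big(8b^2\ell/k+2\ep^3\big)=O(\log\log b).
\end{align*}
So \eqref{eq:rc} implies $R_1+R_2=O(\log\log b)$.
On the other hand, Lemma~\ref{lem:small} and $P_2=O(\ep b^2)$ give $\E\|\bar Y_2\|^2=kb^2(P+o(1))$.
Thus
\[
\Cf\big(\E\|\bar Y_2\|^2/k\big)=\log b+O(1)>R_1+R_2+\ep^4
\]
for large $b$. This proves the claim.

Since $J$ is affine, \eqref{eq:claim} extends to all of $\Rcal_k$.
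Let $(R_1,R_2)\in\Rcal_k^\circ$ attain $J^\circ$.
Then $R_1\le\Cf(P)$, so $(R_1,0)\in\Rcal_k$.
By \eqref{eq:claim}, every $(R_1,R_2')\in\Rcal_k$ has $R_2'\le R_2-\ep^4$.
Finally, $\Rcal_k^\circ\subseteq\Ccal$ by Th.~\ref{th:rot}.
\end{IEEEproof}

The cognitive output is a degraded version of the primary output when $ab=1$.
The failure occurs for every larger value of this product.

\begin{cor}{\bf Every Product $ab>1$, Real or Complex}
\label{cor:ab}

For every $k$ and every $\varrho>1$ there is a channel with $b>1$ and $ab=\varrho$ whose capacity region strictly contains the closed convex hull of $\Rcal_1\cup\dots\cup\Rcal_k$.
The same holds for the circularly symmetric complex channel of \cite{RH}, with real gains.
In both models the statement holds with or without a common cognitive message.
\end{cor}

\begin{IEEEproof}
Take $P_1=1/(\varrho-1)$, $a=\varrho/b$ and $P_2=b^{-1/6}/a^2$.
Then $\delta=0$ and \eqref{eq:regime} holds.
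Independent copies show that $\Rcal_j\subseteq\Rcal_{(2k)!}$ for all $j\le2k$.
Apply Th.~\ref{th:main} with $(2k)!$ letters and $b$ large.
With real gains, one complex channel use is two real uses at the same signal-to-noise ratios.
So the complex capacity region is $2\Ccal$, and the complex $j$-letter region is $2\Rcal_{2j}$.
\end{IEEEproof}

\begin{rem}
The parameters $\mu,Q,N,\eta$ and all implied constants can be chosen uniformly for $P_1$ in a neighborhood of any given positive value.
Hence, for each $k$, the failure holds on a nonempty open set of real parameters $(a,b,P_1,P_2)$.
For $k=1$, the improved region $\Rcal_1^\circ$ is itself a single-letter expression.
\end{rem}

\section{Conclusion}
\label{sec:conclusion}

We have given a new inner bound for the Gaussian cognitive interference channel in strong interference, with or without a common cognitive message.
We have used it to show that no fixed number of letters, and no choice of distributions, makes the RTD region equal to capacity for all scalar Gaussian channels.
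In the cancellation regime the primary transmitter gains from rare bursts, while the cognitive receiver gains from a Gaussian output.
Rotations chosen by the message, in growing dimension, provide both.

The gap that we prove is small, and we have not determined the capacity region in this regime.
Our channels also depend on $k$.
Whether a single scalar Gaussian channel has $\Rcal_k\ne\Ccal$ for all $k$ remains open.

\end{document}
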